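# Minimax estimation of the spectrum of the ratio of two high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Sigma_1,\Sigma_2$ be $p\times p$ covariance matrices, unrestricted except that the eigenvalues of $\Sigma_2\Sigma_1^{-1}$ lie in a fixed known interval $[\alpha,\beta]\subset(0,\infty)$. This article determines how well these eigenvalues can be estimated from independent samples of sizes $n_1,n_2$. The data range over a class of distributions, including the normal ones, defined by a variance bound on quadratic forms. Put $n=n_1+n_2$, $\nu=\min(n_1,n_2)$ and $\rho_p=\ln(2+p/\nu)/\ln p$. Under the normalized $L_1$ loss, the minimax risk is $\frac12(\beta-\alpha)(1-n/p)_++O(\rho_p)$, and it is at least of order $\rho_p$ when $\nu=O(p)$. Hence uniformly consistent estimation is possible if and only if $n\ge\{1-o(1)\}p$ and $\nu\ge p^{1-o(1)}$, so both sample covariance matrices may be singular. When $n_1=n_2=p/2$, no estimator invariant under the general linear group has smaller maximal risk than the best constant. Yet the minimax risk is then of order $1/\ln p$, as it would be if $\Sigma_1$ were known. The estimator is built from Random Matrix Theory; its computational cost is not addressed.

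*Keywords:* High-dimensional asymptotics, Invariance, Marčenko–Pastur equation, Minimax risk, Spectrum estimation, Two-sample problem.

## 1. Introduction

Many multivariate procedures compare two covariance matrices through the eigenvalues $d_1\le\cdots\le d_p$ of $\Sigma_2\Sigma_1^{-1}$. These numbers determine every feature of the pair that does not depend on the choice of linear coordinates, such as the Kullback–Leibler divergence between the corresponding centered normal laws. Their estimation, and that of the pair itself, are classical problems [1, 14]. When $p$ is comparable to the sample sizes, the sample versions of these eigenvalues are inconsistent.

In the one-sample problem, Random Matrix Theory removes the inconsistency by inverting the Marčenko–Pastur (MP) equation [5, 11, 15]. Kong and Valiant [10] instead estimate moments and obtain finite-sample bounds. For two samples, Wen [20] constructed consistent estimators of $\mathbf d=(d_1,\dots,d_p)$ from the eigenvalues of the Fisher matrix $S_2S_1^{-1}$, where $S_1,S_2$ are the sample covariance matrices. He assumes that $p/n_1\to c_1\in(0,1)$ and $p/n_2\to c_2\in(0,1)\cup(1,\infty)$, and gives no rate. The related results in [3, 22] also rely on an invertible sample covariance matrix. Pereira et al. [16] allow two singular ones for certain distances, but their estimator of the symmetrized Kullback–Leibler divergence needs $n_1,n_2>p$.

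An attractive feature of Wen's formulation is that it restricts only the ratio, so that each $\Sigma_k$ may be arbitrarily ill conditioned. We keep this feature and ask how many observations the problem requires. Fix $0<\alpha<\beta$ and $\kappa\ge2$. The following two assumptions are in force throughout.

**Assumption 1.** The observations $x_1,\dots,x_n\in\mathbb R^p$ are independent, and are split into samples $I_1,I_2$ of sizes $n_1,n_2\ge1$. For $i\in I_k$, the matrix $\mathrm E\,x_ix_i^\top=\Sigma_k$ is positive definite, and $\mathrm{var}(x_i^\top Bx_i)\le\kappa\,\mathrm{tr}\{(B\Sigma_k)^2\}$ for every symmetric $B$.

**Assumption 2.** The eigenvalues of $\Sigma_2\Sigma_1^{-1}$ lie in $[\alpha,\beta]$.

Assumption 1 holds if $x_i=\Sigma_k^{1/2}\xi_i$, where $\xi_i$ has independent standardized entries with fourth moments at most $\kappa+1$. It is thus weaker than the distributional assumption in [20]. It is preserved by linear maps of full row rank.

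We use the loss of [20] and define

$$R_p=\inf_{\hat{\mathbf d}}\ \sup\ \mathrm E\,\frac1p\sum_{i=1}^p|\hat d_i-d_i|,\qquad \nu=\min(n_1,n_2),\qquad \rho_p=\frac{\ln(2+p/\nu)}{\ln p}.$$

The infimum is over all estimators, and the supremum is over all distributions satisfying Assumptions 1–2. Our main result, Theorem 5, is that

$$\frac{\beta-\alpha}2\Big(1-\frac np\Big)_+\ \le\ R_p\ \le\ \frac{\beta-\alpha}2\Big(1-\frac np\Big)_++C\rho_p, \tag{1}$$

and that $R_p\ge c\rho_p$ for large $p$ when $\nu=O(p)$. Thus the threshold is set by the pooled sample size. Below it, each missing observation costs one eigenvalue.

The most delicate case is $n=p$. Normal data then lie almost surely in a single orbit of the general linear group, so the Fisher matrix has no informative substitute. We exploit the smaller group of lower triangular matrices. We use the linear relations among the observations in several nested sets of coordinates, and couple these sets through a matrix-valued MP equation. The last coordinates are the most poorly observed. Sylvester's law of inertia lets us give them less weight without changing the number of eigenvalues below a given level.

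Several ingredients have earlier sources. The triangular group was used by James and Stein [9], and the failure of the Hunt–Stein theorem for the general linear group goes back to Stein; see [12]. Gao and Wang [7] use the linear relations in a pooled design to remove a nuisance parameter in regression. For matrix-valued equations of MP type see [8]. Our leave-one-out argument follows [18], and our monotonicity argument is in the spirit of [21]. The passage from moments to spectra follows [10], and spectral averaging goes back at least to [19]. The lower bound $c\rho_p$ uses moment matching, as in [13]. It is a one-sample statement, included to show that the remainder in (1) has the right order.

Section 2 develops the MP equation. Section 3 constructs the estimator and bounds its risk. Section 4 gives the lower bounds and a comparison with invariant estimators. All proofs are in the Appendix.

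We write $\|M\|$ for the spectral norm, $M^+$ for the Moore–Penrose inverse, $M^{[j]}$ for the leading $j\times j$ block and $\preceq$ for the Loewner order. The number of eigenvalues of $M$ not exceeding $y$ is $N_M(y)$, and the same notation is used for the entries of a vector. For ordered vectors of equal length, $\sum_i|a_i-b_i|=\int|N_{\mathbf a}-N_{\mathbf b}|\,dy$. The sample containing $x_i$ is $k(i)$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\alpha,\beta,\kappa$ and the number $u$ in Definition 1.

## 2. Some preliminary results

### 2.1. Nested sets of coordinates

If $\Gamma$ is lower triangular, then $(\Gamma M\Gamma^\top)^{[j]}=\Gamma^{[j]}M^{[j]}\Gamma^{[j]\top}$. Choose such a $\Gamma$ with $\Gamma\Sigma_1\Gamma^\top=I$. For $q\le p$, the matrix

$$\Delta=(\Gamma\Sigma_2\Gamma^\top)^{[q]} \tag{2}$$

belongs to the set $\mathcal D$ of symmetric $q\times q$ matrices with spectrum in $[\alpha,\beta]$. Its eigenvalues $\mu_1\le\cdots\le\mu_q$ are those of $\Sigma_2^{[q]}(\Sigma_1^{[q]})^{-1}$. By Cauchy's interlacing theorem,

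$$d_i\le\mu_i\le d_{i+p-q},\qquad N_{\boldsymbol\mu}\le N_{\mathbf d}\le N_{\boldsymbol\mu}+p-q. \tag{3}$$

**Definition 1.** Fix $u\in(0,1]$. A *ladder* is a sequence of integers $0=q_0<q_1<\cdots<q_L=q\le p$ such that $2^L\le2\ln n$ and

$$u2^{-\ell}n\le n-q_\ell\le2^{1-\ell}n,\qquad \ell\in\{1,\dots,L\}.$$

Until Section 3.3, we fix a ladder and keep only the first $q$ coordinates of each observation. We label the samples so that $n_2\le n_1$, and put $\gamma_k=n_k/n$ and $\gamma=\gamma_2\le1/2$. Exchanging the labels replaces the $\mu_i$ by their reciprocals, which changes estimation errors by at most a constant factor.

### 2.2. A matrix-valued Marčenko–Pastur equation

Let $\mathbf x_i$ be the $(q_1+\cdots+q_L)\times L$ block diagonal matrix whose $\ell$th block is the column of the first $q_\ell$ coordinates of $x_i$. A *pair* $A=(A_1,A_2)$ consists of two positive definite $L\times L$ matrices. Pairs are added, inverted and ordered componentwise, and $\|A\|=\max_k\|A_k\|$. For a pair $A$, a nonrandom matrix $G$ and $j\in I_k$, define

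$$\mathbf S(A)=\frac1n\sum_{i=1}^n\mathbf x_iA_{k(i)}\mathbf x_i^\top,\qquad \mathbf P(A)=\mathrm E\,\mathbf S(A),\qquad \tau_k(G)=\frac1n\mathrm E\,\mathbf x_j^\top G\mathbf x_j .$$

Put $Q_k(\Omega)=\tau_k\{\mathbf P(\Omega)^{-1}\}$ and $Q=(Q_1,Q_2)$. The map $Q$ reverses order and is homogeneous of degree $-1$. It is unchanged when all observations are multiplied by an invertible lower triangular matrix, so it depends only on $\Delta$. For every $\Delta\in\mathcal D$ we therefore have an MP equation for an unknown pair $\Omega$, namely

$$\Omega^{-1}=A^{-1}+Q(\Omega). \tag{4}$$

Let $U=\mathrm{diag}(2^{-1},\dots,2^{-L})$ and $u_0=u\alpha/\beta$.

**Lemma 1.** *For each $\Delta\in\mathcal D$ there is $\omega\in[1/\beta,1/\alpha]$ such that, with $\omega_1=1$, $\omega_2=\omega$ and $\Omega^0=(I,\omega I)$,*

$$Q_k(\Omega^0)\preceq\omega_k^{-1}(I-u_0U),\qquad k\in\{1,2\}.$$

**Lemma 2.** *Let $\Delta\in\mathcal D$.*

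*a) Suppose that the pairs $A,A',\Omega,\Omega'$ satisfy $\Omega^{-1}\preceq A^{-1}+Q(\Omega)$ and $\Omega'^{-1}\succeq A'^{-1}+Q(\Omega')$. If $A'\preceq aA$ for some $a>0$, then $\Omega'\preceq a\Omega$.*

*b) Eq. (4) has a unique solution $\Omega^\Delta(A)$. The map $\Omega^\Delta$ preserves order and is homogeneous of degree one. If $A_1,A_2\succeq aI$, then $c2^{-L}aI\preceq\Omega_k^\Delta(A)\preceq A_k$.*

### 2.3. The empirical solution

Define the statistic

$$\hat\Omega_k(A)=A_k-\frac1{nn_k}\sum_{i\in I_k}A_k\mathbf x_i^\top\mathbf S(A)^+\mathbf x_iA_k .$$

It has a geometric description. Put $\mathbf X=n^{-1/2}(\mathbf x_1,\dots,\mathbf x_n)$, $\mathbf A=\mathrm{diag}(A_{k(1)},\dots,A_{k(n)})$ and $\mathbf Y=\mathbf X\mathbf A^{1/2}$, so that $\mathbf S(A)=\mathbf Y\mathbf Y^\top$. Let $\Pi$ be the orthogonal projection onto $\ker\mathbf Y$, and let the columns of $\mathbf W$ be a basis of $\ker\mathbf X$. Then $\hat\Omega_k(A)$ is the average over $i\in I_k$ of the $i$th diagonal $L\times L$ block of

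$$\mathbf A^{1/2}\Pi\mathbf A^{1/2}=\mathbf W(\mathbf W^\top\mathbf A^{-1}\mathbf W)^{-1}\mathbf W^\top. \tag{5}$$

Hence $\hat\Omega$ also preserves order and is homogeneous of degree one. It depends on the data only through $\ker\mathbf X$. It is therefore invariant under lower triangular changes of coordinates, and under all linear changes of coordinates if $L=1$.

Let $\mathcal A$ be the set of pairs with $(\ln n)^{-2}I\preceq A_k\preceq(\ln n)^2I$. Write $\|\cdot\|_{\mathcal A}$ for the supremum norm over $\mathcal A$.

**Theorem 1.** *Under Assumptions 1–2, let $\Delta$ be given by (2). If $n\ge n_0$ and $\gamma\ge n^{-1/16}$, then*

$$\Pr\big(\|\hat\Omega-\Omega^\Delta\|_{\mathcal A}>n^{-1/20}\big)\le1/n .$$

## 3. Estimation of population eigenvalues

### 3.1. Formulation of the estimator

Like El Karoui [5] and Wen [20], we fit the MP equation to the data. The functions $\Omega^{\Delta'}$, $\Delta'\in\mathcal D$, are continuous on the compact set $\mathcal A$, so they contain a sequence that is dense among them. Let $\Omega^{\hat\Delta}$ be the first member of this sequence such that

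$$\|\hat\Omega-\Omega^{\hat\Delta}\|_{\mathcal A}\le\inf_{\Delta'\in\mathcal D}\|\hat\Omega-\Omega^{\Delta'}\|_{\mathcal A}+1/n .$$

This defines a measurable $\hat\Delta\in\mathcal D$. We estimate $\boldsymbol\mu$ by the ordered spectrum $\hat{\boldsymbol\mu}$ of $\hat\Delta$. We do not claim that this minimization is computationally tractable.

### 3.2. Stability of the inversion

The following deterministic result is the core of the article.

**Theorem 2.** *Let $n\ge n_0$, and let $\Delta,\Delta'\in\mathcal D$ have ordered spectra $\boldsymbol\mu,\boldsymbol\mu'$. If $\|\Omega^\Delta-\Omega^{\Delta'}\|_{\mathcal A}\le3n^{-1/20}$, then*

$$\frac1n\sum_{i=1}^q|\mu_i-\mu_i'|\le C\,\frac{\ln(1/\gamma)}{\ln n}.$$

**Remark 1.** The constant does not depend on $L$, although the data carry less and less information as $q_\ell$ approaches $n$. The proof counts the eigenvalues below $y$ of a matrix $M$ through the inertia of $T^{-1/2}(M-yI)T^{-1/2}$. Here $T$ is diagonal, with entries $2^{\ell/2}$ on the $\ell$th step of the ladder. These weights grow fast enough to make about $\ln n/\ln(1/\gamma)$ moments recoverable. They grow slowly enough that their cost, a factor $\mathrm{tr}\,T/n$, stays bounded.

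**Corollary 1.** *Under Assumptions 1–2, for every ladder and every $n\ge n_0$,*

$$\mathrm E\,\frac1n\sum_{i=1}^q|\hat\mu_i-\mu_i|\le C\,\frac{\ln(n/\nu)}{\ln n}.$$

### 3.3. The estimator of the whole spectrum

If $n>p$, discard observations until exactly $p$ remain, keeping $\min(\nu,\lfloor p/2\rfloor)$ from the smaller sample. We may thus assume $n\le p$. If $n<n_0$, set every $\hat d_i=(\alpha+\beta)/2$. Otherwise use the ladder with $u=1$ given by

$$L=\lceil\log_2\ln n\rceil,\qquad q_\ell=n-\lceil2^{-\ell}n\rceil,$$

for which $n-q\le2n/\ln n$. Put $\hat\mu_j=\alpha$ for $j\le0$ and $\hat\mu_j=\beta$ for $j>q$, and define

$$\hat d_i=(\hat\mu_{i-(p-q)}+\hat\mu_i)/2,\qquad i\in\{1,\dots,p\}.$$

**Theorem 3.** *Under Assumptions 1–2, for all $p\ge2$ and $n_1,n_2\ge1$,*

$$\mathrm E\,\frac1p\sum_{i=1}^p|\hat d_i-d_i|\le\frac{\beta-\alpha}2\Big(1-\frac np\Big)_++C\rho_p .$$

## 4. Optimality

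### 4.1. Which spectra can be told apart

Given ordered $\mathbf d,\mathbf d'\in[\alpha,\beta]^p$, consider testing that $\Sigma_2\Sigma_1^{-1}$ has spectrum $\mathbf d$ against the alternative that it has spectrum $\mathbf d'$. The *error* of a test is the sum of its two maximal error probabilities under Assumption 1.

**Theorem 4.** *a) If $n<p$ and $\sup_y|N_{\mathbf d}(y)-N_{\mathbf d'}(y)|\le p-n$, then every test has error at least one, even for normal data.*

*b) Suppose that $p\to\infty$, $n/p\to\vartheta$ and $\rho_p\to0$. Suppose that the empirical distribution functions of $\mathbf d,\mathbf d'$ converge weakly to $D,D'$. If $\sup_y|D(y)-D'(y)|>(1-\vartheta)_+$, then there are tests whose error tends to zero.*

So when $\rho_p\to0$, the resolution of the experiment in Kolmogorov distance is $(1-n/p)_+$.

**Remark 2.** Part a) and the lower bound in (1) use ill-conditioned matrices $\Sigma_1$, as Assumption 2 and the assumptions of [20] permit. These two results are not claimed under an additional bound on the condition number.

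### 4.2. Minimaxity

**Theorem 5.** *For all $p\ge2$ and $n_1,n_2\ge1$, the minimax risk under Assumptions 1–2 satisfies (1). Moreover, for each $\lambda\ge1$ there are $c,p_0>0$, depending only on $\alpha,\beta,\lambda$, such that $R_p\ge c\rho_p$ whenever $p\ge p_0$ and $\nu\le\lambda p$. In this range,*

$$R_p\asymp\Big(1-\frac{n_1+n_2}p\Big)_++\frac{\ln\{2+p/\min(n_1,n_2)\}}{\ln p}.$$

*Both lower bounds already hold for centered normal data.*

**Corollary 2.** *As $p\to\infty$, one has $R_p\to0$ if and only if*

$$\liminf\frac{n_1+n_2}p\ge1\qquad\text{and}\qquad\liminf\frac{\ln\min(n_1,n_2)}{\ln p}\ge1 .$$

*If $p/n_k\to c_k\in(0,\infty)$ for both $k$, then $R_p\to\frac12(\beta-\alpha)(1-1/c_1-1/c_2)_+$.*

### 4.3. Comparison with invariant estimators

Call an estimator *invariant* if it is unchanged when all observations are multiplied by the same invertible matrix. Functions of the eigenvalues of $S_2S_1^{-1}$, including the spectrum estimators proposed in [20], are of this kind. Let $R_p^{\rm inv}$ be the minimax risk among invariant estimators.

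**Theorem 6.** *Under Assumptions 1–2, the following statements hold.*

*a) If $n\le p$, then $R_p^{\rm inv}=(\beta-\alpha)/2$.*

*b) If $p/n_k\to c_k\in(0,\infty)$ for both $k$ and $1/c_1+1/c_2>1$, then $R_p^{\rm inv}\asymp R_p\asymp1/\ln p$.*

Part b) covers all the aspect ratios treated in [20], as well as $c_2=1$ and cases with $c_1,c_2>1$. In the proportional regime, invariance therefore costs at most a constant factor above the threshold. At the threshold it loses everything: for $n_1=n_2=p/2$, we have $R_p^{\rm inv}=(\beta-\alpha)/2$ but $R_p\asymp1/\ln p$.

## Appendix A. Proofs of mathematical results in Section 2

### Appendix A.1. Proof of Lemma 1

Extend $\Delta$ to the $n\times n$ matrix $\bar\Delta=\mathrm{diag}(\Delta,\alpha I)$. For $\omega\in[1/\beta,1/\alpha]$, choose a lower triangular $\Gamma$ with $\Gamma(\gamma_1I+\gamma_2\omega\bar\Delta)\Gamma^\top=I$, and put

$$M_1=\Gamma\Gamma^\top,\qquad M_2=\omega\Gamma\bar\Delta\Gamma^\top. \tag{A.1}$$

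As $d$ ranges over the spectrum of $\bar\Delta$, the eigenvalues of $M_1$ are $1/(\gamma_1+\gamma_2\omega d)$ and those of $M_2$ are $\omega d/(\gamma_1+\gamma_2\omega d)$. All of them lie in $[\alpha/\beta,\beta/\alpha]$.

We have $\mathrm{tr}\,M_2\le n$ at $\omega=1/\beta$ and $\mathrm{tr}\,M_2\ge n$ at $\omega=1/\alpha$. Choose $\omega$ with $\mathrm{tr}\,M_2=n$. Since $\gamma_1M_1+\gamma_2M_2=I$, also $\mathrm{tr}\,M_1=n$.

The matrix $\mathbf P(\Omega^0)$ is block diagonal with blocks $(\gamma_1I+\gamma_2\omega\Delta)^{[q_\ell]}$. Thus $\omega_kQ_k(\Omega^0)$ is diagonal, with $\ell$th entry

$$\frac1n\mathrm{tr}\,M_k^{[q_\ell]}=1-\frac1n\sum_{j>q_\ell}(M_k)_{jj}\le1-\frac\alpha\beta\,\frac{n-q_\ell}n\le1-u_02^{-\ell}.\qquad\square$$

### Appendix A.2. Proof of Lemma 2

a) Let $s$ be the smallest number with $\Omega'\preceq s\Omega$. Then $Q(\Omega')\succeq s^{-1}Q(\Omega)$. If $s>a$, both components satisfy

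$$\Omega'^{-1}\succeq a^{-1}A^{-1}+s^{-1}Q(\Omega)\succ s^{-1}\{A^{-1}+Q(\Omega)\}\succeq s^{-1}\Omega^{-1}.$$

This contradicts the minimality of $s$.

b) The map $\Phi(\Omega)=\{A^{-1}+Q(\Omega)\}^{-1}$ is continuous, preserves order and is bounded above by $A$. Let $s=u_02^{-L}a/\max(1,\omega)$. Then $A^{-1}\preceq u_02^{-L}(s\Omega^0)^{-1}$, and Lemma 1 gives $\Phi(s\Omega^0)\succeq s\Omega^0$. The iterates of $\Phi$ started at $s\Omega^0$ therefore increase to a solution lying between $s\Omega^0$ and $A$. Uniqueness, monotonicity and homogeneity follow from a). $\square$

### Appendix A.3. Proof of Theorem 1

By triangular invariance, we may assume that the two samples have second moment matrices $I$ and $\Delta$. Write $a\lesssim b$ if $a\le C(\ln n)^Cb$. In particular, $L\le2^L\lesssim1$.

Fix $A\in\mathcal A$ and put $\mathbf S=\mathbf S(A)$, $\eta=n^{-1/8}$ and $G=(\mathbf S+\eta I)^{-1}$. Let $G_i$ be defined like $G$, with the $i$th observation omitted. For $i\in I_k$, set

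$$g_i=n^{-1}\mathbf x_i^\top G_i\mathbf x_i,\quad \bar g_k=\tau_k(\mathrm EG),\quad B_i=(A_k^{-1}+g_i)^{-1},\quad \tilde\Omega_k=(A_k^{-1}+\bar g_k)^{-1}.$$

Woodbury's identity gives

$$G\mathbf x_iA_k=G_i\mathbf x_iB_i,\qquad A_k-n^{-1}A_k\mathbf x_i^\top G\mathbf x_iA_k=B_i. \tag{A.2}$$

*Step 1: Quadratic forms.* The matrix $G_i-G$ is positive semidefinite, with rank at most $L$ and norm at most $1/\eta$. Hence, for every matrix $F$,

$$|\mathrm{tr}\,F(G_i-G)|\le L\|F\|/\eta. \tag{A.3}$$

Each entry of the linear map $\tau_k$, evaluated at $G$, has the form $n^{-1}\mathrm{tr}(FG)$ with $F$ nonrandom and $\|F\|\le C$. By (A.3) and the Efron–Stein inequality [2], its variance is $\lesssim(n\eta^2)^{-1}$.

Given $G_i$, the matrix $g_i$ has mean $\tau_k(G_i)$. By Assumption 1, its entries have conditional variance at most $C/(n\eta^2)$. With (A.3), this gives $\mathrm E\|g_i-\bar g_k\|^2\lesssim(n\eta^2)^{-1}$. Since $B_i-\tilde\Omega_k=B_i(\bar g_k-g_i)\tilde\Omega_k$ and $B_i,\tilde\Omega_k\preceq A_k$,

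$$\mathrm E\|B_i-\tilde\Omega_k\|^2\lesssim(n\eta^2)^{-1}. \tag{A.4}$$

*Step 2: An approximate equation.* Let $\tilde G=\{\mathbf P(\tilde\Omega)+\eta I\}^{-1}$. For nonrandom $F$ with $\|F\|\le C$, put $F'=\tilde GF$. The resolvent identity and (A.2) give

$$\mathrm{tr}\,F(G-\tilde G)=\mathrm{tr}\{F'G\mathbf P(\tilde\Omega)\}-\sum_{i=1}^n\mathrm{tr}\big(B_i\,n^{-1}\mathbf x_i^\top F'G_i\mathbf x_i\big).$$

Assumption 1 implies $\mathrm E\|x_i\|^4\le Cn^2$. By (A.4) and the Cauchy–Schwarz inequality, replacing $B_i$ by $\tilde\Omega_{k(i)}$ changes the mean of each summand by $\lesssim n^{-1/2}\eta^{-3}=\eta$.

After this replacement, independence shows that the mean of the $i$th summand is $n^{-1}\mathrm{tr}\{F'(\mathrm EG_i)\,\mathrm E(\mathbf x_i\tilde\Omega_{k(i)}\mathbf x_i^\top)\}$. By (A.3), replacing $\mathrm EG_i$ by $\mathrm EG$ costs $\lesssim(n\eta^2)^{-1}$. The resulting terms sum to $\mathrm E\,\mathrm{tr}\{F'G\mathbf P(\tilde\Omega)\}$. Thus $n^{-1}|\mathrm{tr}\,F(\mathrm EG-\tilde G)|\lesssim\eta$, and consequently

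$$\|\tilde\Omega_k^{-1}-A_k^{-1}-\tau_k(\tilde G)\|\lesssim\eta. \tag{A.5}$$

*Step 3: Comparison with the exact solution.* We have $\tau_k(\tilde G)\preceq Q_k(\tilde\Omega)$. So (A.5) gives $\tilde\Omega^{-1}\preceq(1+e_1)A^{-1}+Q(\tilde\Omega)$ with $0\le e_1\lesssim\eta$. By Lemma 2a), $\Omega^\Delta(A)\preceq(1+e_1)\tilde\Omega$.

Lemma 2b) now yields $\|\tilde\Omega^{-1}\|\lesssim1$. Hence $\|\mathbf P(\tilde\Omega)^{-1}\|\lesssim1$ and $\|\tilde G-\mathbf P(\tilde\Omega)^{-1}\|\lesssim\eta$. So (A.5) also gives $\tilde\Omega^{-1}\succeq(1-e_2)A^{-1}+Q(\tilde\Omega)$ with $0\le e_2\lesssim\eta$. A second application of Lemma 2a) gives $(1-e_2)\tilde\Omega\preceq\Omega^\Delta(A)$. Therefore

$$\|\tilde\Omega-\Omega^\Delta(A)\|\lesssim\eta,\qquad n^{-1}\mathrm E\,\mathrm{tr}\,G=\mathrm{tr}\,\bar g_1\le\mathrm{tr}\,\tilde\Omega_1^{-1}\lesssim1. \tag{A.6}$$

*Step 4: Removing $\eta$.* Let $\Pi_\eta=I-\mathbf Y^\top G\mathbf Y=\eta(\mathbf Y^\top\mathbf Y+\eta I)^{-1}$. Then $\Pi_\eta\succeq\Pi$ and $\mathrm{tr}(\Pi_\eta-\Pi)\le\eta\,\mathrm{tr}\,G$. By (A.2), the diagonal blocks of $\mathbf A^{1/2}\Pi_\eta\mathbf A^{1/2}$ are the $B_i$. Hence

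$$\Big\|\frac1{n_k}\sum_{i\in I_k}B_i-\hat\Omega_k(A)\Big\|\le\frac{\|A_k\|\,\eta\,\mathrm{tr}\,G}{n_k}.$$

Together with (A.4) and (A.6), this gives $\|\mathrm E\hat\Omega(A)-\Omega^\Delta(A)\|\lesssim\eta/\gamma\le n^{-1/16}$.

*Step 5: Uniformity.* The vectors in $\ker\mathbf Y$ whose $i$th block vanishes form a subspace that does not depend on $x_i$. It has codimension at most $L$ in $\ker\mathbf Y$. Changing $x_i$ therefore changes $\Pi$ by at most $2L$ in trace norm, and each entry of $\hat\Omega_k(A)$ by $\lesssim1/n_k$. By the bounded differences inequality [2], such an entry deviates from its mean by more than $n^{-1/16}$ with probability at most $2\exp\{-cn^{3/4}(\ln n)^{-C}\}$.

The set $\mathcal A$ has a $(1/n)$-net with at most $\exp(CL^2\ln n)$ points. If $A,A'\in\mathcal A$ and $\|A-A'\|\le1/n$, then $A'\preceq\{1+(\ln n)^2/n\}A$, and the same holds with $A,A'$ exchanged. Both $\hat\Omega$ and $\Omega^\Delta$ are monotone, homogeneous and bounded above by their argument. So their values at $A$ and $A'$ differ by $\lesssim1/n$. A union bound over the net completes the proof. $\square$

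## Appendix B. Proofs of mathematical results in Section 3

**Lemma 3.** *Let $M$ be symmetric, let $T$ be positive definite, and put $H_y=T^{-1/2}(M-yI)T^{-1/2}$. Then $N_{H_y}(0)=N_M(y)$, and every Borel function $f\ge0$ satisfies*

$$\int_{\mathbb R}\mathrm{tr}\,f(H_y)\,dy=\mathrm{tr}\,T\int_{\mathbb R}f(s)\,ds.$$

*Proof.* Sylvester's law of inertia gives $N_{H_y}(s)=N_{M-sT}(y)$. For $s<s'$, it follows that

$$\int\{N_{H_y}(s')-N_{H_y}(s)\}\,dy=\mathrm{tr}(M-sT)-\mathrm{tr}(M-s'T)=(s'-s)\,\mathrm{tr}\,T.$$

The two sides of the claimed identity thus define measures that agree on all intervals $(s,s']$. $\square$

### Appendix B.1. Proof of Theorem 2

Put $\varepsilon=3n^{-1/20}$. Primes denote quantities built from $\Delta'$. Let $\omega$ be the number that Lemma 1 gives for $\Delta$, and use this same $\omega$ for $\Delta'$. With the notation (A.1), put $M=(\alpha/\beta)M_2^{[q]}$ and define $M'$ likewise. Then $0\preceq M,M'\preceq I$. Their eigenvalues are $\varphi(\mu_i)$ and $\varphi(\mu_i')$, where

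$$\varphi(d)=\frac\alpha\beta\,\frac{\omega d}{\gamma_1+\gamma_2\omega d}.$$

Since $\gamma_1\ge1/2$, the derivative of $\varphi$ is at least $c$ on $[\alpha,\beta]$. It therefore suffices to bound $n^{-1}\int_0^1|N_M-N_{M'}|\,dy$.

For $z\in\mathbb C^L$, let $Z(z)$ be the $q\times q$ diagonal matrix whose $j$th entry is $z_\ell$ for $q_{\ell-1}<j\le q_\ell$. Define

$$h(z)=\frac1n\ln\det\{I+MZ(z)\}-\frac1n\ln\det\{I+M'Z(z)\}$$

by the power series of the logarithm. This function is holomorphic for $\max_\ell|z_\ell|<1$, and $|h(z)|\le2$ for $\max_\ell|z_\ell|\le1/2$. Put $u_1=\min(u_0/2,1/4)$ and $\delta_\ell=u_1\gamma4^{-\ell}$.

*Step 1: $h$ is small on a real box.* Let $t\in\mathbb R^L$ satisfy $\sum_\ell2^\ell t_\ell^2\le u_0/2$, so that $tt^\top\preceq(u_0/2)U$. Put $\Omega^t=(I,\omega(I+tt^\top))$. We have $Q(\Omega^t)\preceq Q(\Omega^0)$ and $(I+tt^\top)^{-1}\succeq I-tt^\top$. Lemma 1 therefore gives

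$$(\Omega_k^t)^{-1}-Q_k(\Omega^t)\succeq\frac{u_0}{2\omega_k}\,U.$$

Let $A_k$ be the inverse of the left side. Then $cI\preceq A_k\preceq C2^LI$, so $A\in\mathcal A$. By construction, $\Omega^\Delta(A)=\Omega^t$.

The pair $\Omega'=\Omega^{\Delta'}(A)$ is within $\varepsilon$ of $\Omega^t$, whose eigenvalues lie between two positive constants. Hence $(1-C\varepsilon)\Omega^t\preceq\Omega'\preceq(1+C\varepsilon)\Omega^t$. Subtracting the two MP equations gives

$$\|Q'(\Omega')-Q(\Omega^t)\|=\|\Omega'^{-1}-(\Omega^t)^{-1}\|\le C\varepsilon.$$

Moreover $Q'(\Omega')\preceq\Omega'^{-1}$, and $Q'$ is order reversing and homogeneous. So $\|Q'(\Omega')-Q'(\Omega^t)\|\le C\varepsilon$, and we obtain

$$\|Q(\Omega^t)-Q'(\Omega^t)\|\le C\varepsilon. \tag{B.1}$$

Differentiating the log determinant along $s\mapsto\Omega^{\sqrt s\,t}$ gives

$$\frac1n\ln\frac{\det\mathbf P(\Omega^t)}{\det\mathbf P(\Omega^0)}=\gamma\omega\int_0^1t^\top Q_2(\Omega^{\sqrt s\,t})\,t\,ds. \tag{B.2}$$

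We evaluate the left side in the coordinates of (A.1), where $\mathbf P(\Omega^0)=I$. Write $\mathbf x_it=Vx_i$, where $V$ stacks the $q_\ell\times q$ matrices $t_\ell(I,0)$. Then $\mathbf P(\Omega^t)=I+\gamma VM_2^{[q]}V^\top$. Its determinant is

$$\det(I+\gamma M_2^{[q]}V^\top V)=\det\{I+MZ(z)\},\qquad z_\ell=\frac\beta\alpha\,\gamma\sum_{j\ge\ell}t_j^2.$$

The same identities hold for $\Delta'$.

Every real $z$ with $\delta_\ell/2\le z_\ell\le\delta_\ell$ has decreasing coordinates. It therefore arises in this way from some $t$ with $t_\ell^2\le u_14^{-\ell}$, and such a $t$ satisfies $\sum_\ell2^\ell t_\ell^2\le u_0/2$. By (B.1) and (B.2),

$$|h(z)|\le C\varepsilon\quad\text{if } z_\ell\in[\delta_\ell/2,\delta_\ell]\text{ for all }\ell. \tag{B.3}$$

*Step 2: Continuation to a polydisc.* Suppose that $|z_\ell|\le\delta_\ell$ for all $\ell$. Write $z_\ell/\delta_\ell=3/4+a_\ell+\mathbf ib_\ell$ with $a_\ell,b_\ell$ real, so that $|a_\ell|\le2$ and $|b_\ell|\le1$. Consider the curve

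$$\psi_\ell(\zeta)=\delta_\ell(3/4-a_\ell\zeta^2+b_\ell\zeta),\qquad\ell\in\{1,\dots,L\}.$$

It passes through $z$ at $\zeta=\mathbf i$. It lies in the box (B.3) for $\zeta\in[-1/8,1/8]$, and $|\psi_\ell(\zeta)|\le11\delta_\ell\le1/2$ for $|\zeta|\le2$.

Let $\theta\in(0,1)$ be the harmonic measure of $[-1/8,1/8]$ at $\mathbf i$ in the domain $\{|\zeta|<2\}\setminus[-1/8,1/8]$. This is an absolute constant. The two-constants theorem [17], applied to $h\circ\psi$, gives

$$|h(z)|\le2^{1-\theta}(C\varepsilon)^\theta\quad\text{if }|z_\ell|\le\delta_\ell\text{ for all }\ell. \tag{B.4}$$

Now suppose only that $|z_\ell|\le u_1\gamma2^{-\ell/2}$. Consider the function $\zeta\mapsto h(z_1\zeta,z_2\zeta^2,\dots,z_L\zeta^L)$. It is bounded by $2$ for $|\zeta|\le2^{1/2}$, and (B.4) applies to it for $|\zeta|=2^{-3/2}$. Hadamard's three-circles theorem at $\zeta=1$ yields

$$|h(z)|\le C\varepsilon^{\theta/4}\quad\text{if }|z_\ell|\le u_1\gamma2^{-\ell/2}\text{ for all }\ell. \tag{B.5}$$

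*Step 3: Weighted moments.* Let $T=Z(2^{1/2},2^{2/2},\dots,2^{L/2})$. Since $q_\ell-q_{\ell-1}\le2^{2-\ell}n$, we have $\mathrm{tr}\,T\le Cn$. For $y\in[0,1]$, define $H_y$ and $H_y'$ from $M$ and $M'$ as in Lemma 3. Both have norm at most one.

For complex $w$ with $|w|\le u_1\gamma/2$, put $z_\ell(w)=w/(2^{\ell/2}-wy)$. This point lies in the polydisc (B.5), and

$$\det(I+wH_y)=\det(I-wyT^{-1})\,\det[I+MZ\{z(w)\}].$$

The first factor is the same for $M'$. Therefore

$$h\{z(w)\}=\sum_{j\ge1}\frac{(-1)^{j-1}w^j}{jn}\big(\mathrm{tr}\,H_y^j-\mathrm{tr}\,H_y'^{\,j}\big).$$

By Cauchy's estimates,

$$n^{-1}\big|\mathrm{tr}\,H_y^j-\mathrm{tr}\,H_y'^{\,j}\big|\le(C/\gamma)^j\varepsilon^{\theta/4},\qquad j\ge1. \tag{B.6}$$

*Step 4: Counting eigenvalues.* For each $m\ge1$ there is a polynomial $f_m$ of degree at most $m$ with

$$0\le f_m\le1\text{ on }[-1,1],\qquad\int_{-1}^1|f_m(s)-\mathbf 1(s\le0)|\,ds\le C/m.$$

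To obtain it, convolve $v\mapsto\mathbf 1(\cos v\le0)$ with the Jackson kernel and put $s=\cos v$. That kernel is an even nonnegative trigonometric polynomial of degree at most $m$, with mass one and first absolute moment $O(1/m)$; see [4]. Since $f_m$ is bounded by one on $[-1,1]$, the absolute values of its coefficients sum to at most $C^m$.

Apply Lemma 3 to $f(s)=|f_m(s)-\mathbf 1(s\le0)|\,\mathbf 1(|s|\le1)$. This gives

$$\int_0^1|N_M(y)-\mathrm{tr}\,f_m(H_y)|\,dy\le\frac{C\,\mathrm{tr}\,T}m\le\frac{Cn}m,$$

and likewise for $M'$. Combining these bounds with (B.6), we find

$$\frac1n\int_0^1|N_M-N_{M'}|\,dy\le\frac Cm+(C/\gamma)^m\varepsilon^{\theta/4}.$$

Take $m=\lfloor c\ln n/\ln(1/\gamma)\rfloor$ with $c$ small. Since $\gamma\le1/2$, the last term is then at most $Cn^{-\theta/160}$, and the result follows. If this $m$ is zero, the asserted bound is trivial. $\square$

### Appendix B.2. Proof of Corollary 1

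The bound is trivial if $\gamma<n^{-1/16}$. Otherwise, Theorem 1 and the definition of $\hat\Delta$ give $\|\Omega^{\hat\Delta}-\Omega^\Delta\|_{\mathcal A}\le3n^{-1/20}$ with probability at least $1-1/n$. On this event, apply Theorem 2. On its complement, the loss is at most $\beta-\alpha$. $\square$

### Appendix B.3. Proof of Theorem 3

Discarding observations as described leaves $(1-n/p)_+$ unchanged, and increases $\rho_p$ by at most a constant factor. So let $n\le p$. If $n<n_0$, the risk is at most $(\beta-\alpha)/2$, and the claim follows from $n/p\le C\rho_p$.

Otherwise let $r=p-q$, and extend $\boldsymbol\mu$ in the same way as $\hat{\boldsymbol\mu}$. By (3), $d_i\in[\mu_{i-r},\mu_i]$. The lengths of these $p$ intervals sum to $r(\beta-\alpha)$. Hence

$$\sum_{i=1}^p|\hat d_i-d_i|\le\frac{r(\beta-\alpha)}2+\sum_{i=1}^q|\hat\mu_i-\mu_i|.$$

Here $r\le p-n+2n/\ln n\le p-n+2p/\ln p$. Corollary 1 and the inequality $\ln(n/\nu)/\ln n\le\ln(p/\nu)/\ln p$ give

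$$\mathrm E\,\frac1p\sum_{i=1}^q|\hat\mu_i-\mu_i|\le C\rho_p. \tag{B.7}$$

This completes the proof. $\square$

## Appendix C. Proofs of mathematical results in Section 4

We use the standard two-point bound. Suppose that two mixtures of distributions, one with spectrum $\mathbf d$ and the other with spectrum $\mathbf d'$, are at total variation distance $\delta$. Then every test has error at least $1-\delta$, and

$$R_p\ge\frac{1-\delta}{2p}\sum_{i=1}^p|d_i-d_i'|. \tag{C.1}$$

### Appendix C.1. Proof of Theorem 4

a) Put $r=p-n$ and $\mu_i=\max(d_i,d_i')$ for $i\le n$. The hypothesis gives $d_i'\le d_{i+r}$ and $d_i\le d_{i+r}'$. Hence $d_i\le\mu_i\le d_{i+r}$, and the same holds for $\mathbf d'$. By the converse of the interlacing theorem [6], there are real symmetric $p\times p$ matrices $\Delta,\Delta'$ with spectra $\mathbf d,\mathbf d'$ whose leading $n\times n$ blocks both equal $\mathrm{diag}(\mu_1,\dots,\mu_n)$.

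Let $X$ be the $p\times n$ matrix of centered normal observations from the pair $(I,\Delta)$. Split it into its first $n$ rows $X_1$ and its last $r$ rows $X_2$. The matrix $X_1$ is invertible almost surely. Let $B$ be an independent $r\times n$ matrix of iid $\mathcal N(0,s^2)$ entries, and put

$$\Gamma_B=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad\text{so that}\qquad\Gamma_BX=\begin{pmatrix}X_1\\(B+X_2X_1^{-1})X_1\end{pmatrix}.$$

Given $B$, this is a normal data matrix from the pair $(\Gamma_B\Gamma_B^\top,\Gamma_B\Delta\Gamma_B^\top)$, whose ratio has spectrum $\mathbf d$.

Conditioning on $X$ shows that the total variation distance between $(X_1,B+X_2X_1^{-1})$ and $(X_1,B)$ is at most $\mathrm E\min(1,\|X_2X_1^{-1}\|_F/s)$, where $\|\cdot\|_F$ is the Frobenius norm. This tends to zero as $s\to\infty$. The law of $(X_1,B)$ is the same for $\Delta$ and $\Delta'$. So the two mixtures can be made arbitrarily close in total variation.

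b) Use $\hat{\boldsymbol\mu}$ from Section 3.3, for which $(p-q)/p\to(1-\vartheta)_+$. By right continuity, and after exchanging the hypotheses if necessary, there are $e>0$ and a bounded interval $J$ of positive length on which $D-D'\ge(1-\vartheta)_++e$.

By (3), $N_{\boldsymbol\mu}\ge N_{\mathbf d}-(p-q)$ under the first hypothesis, and $N_{\boldsymbol\mu}\le N_{\mathbf d'}$ under the second. For large $p$, the possible values of $p^{-1}\int_JN_{\boldsymbol\mu}\,dy$ under the two hypotheses are therefore separated by at least $e|J|/2$. By (B.7), the statistic $p^{-1}\int_JN_{\hat{\boldsymbol\mu}}\,dy$ estimates this quantity with mean absolute error at most $C\rho_p\to0$. Thresholding it gives the required test. $\square$

### Appendix C.2. Proof of Theorem 5

The upper bound in (1) is Theorem 3. For the lower bound, let $n<p$. Apply (C.1) to the mixtures of Appendix C.1, with $\mathbf d=(\alpha,\dots,\alpha)$ and with $\mathbf d'$ obtained by changing the last $p-n$ entries to $\beta$.

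It remains to prove $R_p\ge c\rho_p$. By exchanging the samples, we may assume $n_2=\nu$. We take $\Sigma_1=I$, so that the first sample carries no information. If $\nu<\sqrt p$, we enlarge the second sample to size $\lceil\sqrt p\rceil$. This cannot increase the minimax risk, and it changes $\ln(2+p/n_2)$ by a bounded factor. We may thus assume $\nu\ge\sqrt p$.

*Step 1: A path of spectra.* Put

$$m=\lceil4/\rho_p\rceil,\quad s=\lfloor p/m\rfloor,\quad y_0=\frac{\alpha+\beta}2,\quad b=\min\Big\{\frac{\beta-\alpha}2,\frac\alpha{2\sqrt{2\lambda+1}}\Big\}.$$

For large $p$ we have $m\ge4$, $2m\le\nu$ and $s\ge p/(2m)$. Let $T_m$ be the Chebyshev polynomial of degree $m$. For $|t|\le1/2$, the monic polynomial

$$\chi_t(y)=2(b/2)^m\big[T_m\{(y-y_0)/b\}-t\big]$$

has distinct roots $y_1,\dots,y_m$ in $[\alpha,\beta]$. Let $\Delta_t$ be the $p\times p$ diagonal matrix containing each root $s$ times, with its remaining entries equal to $y_0$.

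Write $y=y_0+b\cos v$. As $t$ runs through $[-1/2,1/2]$, the angles $v$ of the roots cross the middle thirds of the intervals $[(j-1)\pi/m,j\pi/m]$. By concavity of the sine, the roots move a total distance of at least $2b/3$. The spectra $\mathbf d,\mathbf d'$ of $\Delta_{\pm1/2}$ thus satisfy

$$\frac1p\sum_{i=1}^p|d_i-d_i'|\ge\frac b{3m}. \tag{C.2}$$

Let $O$ be a Haar distributed orthogonal matrix. Given a test, let $\Psi(\Sigma)$ be its rejection probability when the data are normal with $\Sigma_2=O\Sigma O^\top$. Then $\Psi$ is smooth and orthogonally invariant. Moreover $\Psi(\Sigma)=\mathrm E_\Sigma F$ for a function $F$, with values in $[0,1]$, of $\nu$ independent $\mathcal N(0,\Sigma)$ vectors. We show that $|d\Psi(\Delta_t)/dt|\le1/p$.

*Step 2: The derivative along a cycle.* Let $\mathcal C$ be the set of undirected cycles on $m$ indices from $\{1,\dots,p\}$ that contain one index from each of the $m$ groups of repeated roots. Then

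$$|\mathcal C|=s^m(m-1)!/2\ge\{p/(2\mathrm e)\}^m/(2m).$$

Fix $\sigma\in\mathcal C$. For each edge $e=\{i,j\}$ of $\sigma$, add $\epsilon_e$ to the entries $(i,j)$ and $(j,i)$ of $\Delta_t$. Only one $m\times m$ block changes. Its characteristic polynomial is $\chi_t-2\prod_e\epsilon_e$, plus terms divisible by some $\epsilon_e^2$.

As the roots are simple, $\Psi$ is locally a smooth function of the coefficients of this polynomial. Let $\partial_\sigma\Psi$ be the mixed derivative $\prod_e(\partial/\partial\epsilon_e)\Psi$ at $\epsilon=0$. Terms divisible by a square do not contribute to it. So $\partial_\sigma\Psi$ is $-2$ times the derivative of $\Psi$ with respect to the constant coefficient. Increasing $t$ lowers this coefficient at rate $2(b/2)^m$ in each of $s$ identical blocks. Therefore

$$\frac d{dt}\Psi(\Delta_t)=s(b/2)^m\,\partial_\sigma\Psi\qquad\text{for every }\sigma\in\mathcal C. \tag{C.3}$$

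*Step 3: Averaging over cycles.* Differentiating a normal density with respect to an off-diagonal covariance $\Sigma_{ij}$ is the same as differentiating it once in each of the coordinates $i$ and $j$. Let $\xi_{ia}$ be the standardized $i$th coordinate of the $a$th observation. Then $\partial_\sigma\Psi=\mathrm E(F\mathcal H_\sigma)/\prod_jy_j$, where

$$\mathcal H_\sigma=\sum_{a}\ \prod_{i\in\sigma}\big[\xi_{i,a(e_i)}\xi_{i,a(e_i')}-\mathbf 1\{a(e_i)=a(e_i')\}\big].$$

Here $a$ ranges over the labelings of the edges of $\sigma$ by $\{1,\dots,\nu\}$, and $e_i,e_i'$ are the two edges at the vertex $i$.

The factors are centered and independent across vertices. Hence $\mathrm E\,\mathcal H_\sigma\mathcal H_{\sigma'}=0$ unless $\sigma$ and $\sigma'$ have the same vertices. In that case, Wick's formula shows that this expectation counts the following configurations: a labeling of each cycle, together with a label-preserving bijection at each vertex between the two edges of $\sigma$ and the two edges of $\sigma'$.

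Through these bijections, the edges of $\sigma'$ induce a label-preserving perfect matching of the $2m$ half-edges of $\sigma$. This matching determines $\sigma'$ and the bijections, and the labeling of $\sigma$ then determines that of $\sigma'$. By Wick's formula again, the number of labelings of $\sigma$ equipped with a label-preserving matching is the $m$th moment of the $\chi_\nu^2$ distribution. Thus

$$\sum_{\sigma'\in\mathcal C}\mathrm E\,\mathcal H_\sigma\mathcal H_{\sigma'}\le\nu(\nu+2)\cdots(\nu+2m-2)\le(2\nu)^m.$$

Average (C.3) over $\mathcal C$ and apply the Cauchy–Schwarz inequality. By the choice of $b$ and $m$, and since $\nu\le\lambda p$,

$$\Big|\frac d{dt}\Psi(\Delta_t)\Big|\le s\Big(\frac b{2\alpha}\Big)^m\Big\{\frac{(2\nu)^m}{|\mathcal C|}\Big\}^{1/2}\le p\Big(\frac{4b^2\nu}{\alpha^2p}\Big)^{m/2}\le p\Big(2+\frac p\nu\Big)^{-m/2}\le\frac1p.$$

The mixtures at $t=\pm1/2$ are therefore within $1/p$ in total variation. Now (C.1) and (C.2) give $R_p\ge b/(12m)\ge c\rho_p$. $\square$

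### Appendix C.3. Proof of Corollary 2

The first condition says that $(1-n/p)_+\to0$, and the second says that $\rho_p\to0$. By (1), they are jointly sufficient and the first is necessary. If the second fails, then $\nu\le p^{1-e}$ along a subsequence for some $e>0$. There $\rho_p\ge e$, and Theorem 5 with $\lambda=1$ gives $R_p\ge ce$ for large $p$. The last assertion follows from (1). $\square$

### Appendix C.4. Proof of Theorem 6

a) For $n\le p$, normal observations are linearly independent almost surely. The general linear group acts transitively on linearly independent $n$-tuples, so an invariant estimator is constant on them. The spectra $(\alpha,\dots,\alpha)$ and $(\beta,\dots,\beta)$ show that its maximal risk is at least $(\beta-\alpha)/2$. The constant $(\alpha+\beta)/2$ attains this value.

b) Since $1-p/n$ has a positive limit, $L=1$ and $q_1=p$ define a ladder for some fixed $u$ and all large $p$. For this ladder $\boldsymbol\mu=\mathbf d$, and $\hat{\boldsymbol\mu}$ is invariant by (5). Corollary 1 gives $R_p^{\rm inv}=O(1/\ln p)$. The matching lower bound follows from $R_p^{\rm inv}\ge R_p$ and Theorem 5. $\square$
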